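\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Sparsity of Exactly Optimal Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph learned from data can be kept connected by a convex constraint on its Fiedler value. The constraint involves the whole Laplacian matrix, so the usual counting arguments no longer show that an optimal graph can be sparse. In this article we determine how many edges are needed, in the worst case, to minimize the Laplacian quadratic form of $M$ signals on $N$ nodes exactly under this constraint. For $N\ge M^3$ the answer is of order $MN\beta/\log\beta$, where $\beta=2+M/\log N$. The upper bound holds for all $N>M$ and makes no assumption on the data. For $M=o(\log N/\log\log N)$ the answer is $(M+1+o(1))N$. Equivalently, these are the numbers of edges needed to make an arbitrary $M$-dimensional space of zero-mean signals the Fiedler eigenspace of a graph. We apply the result to distributed consensus. We also show that normalizing the degrees while forbidding self-edges can force quadratically many edges for only three signals.
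\end{abstract}

\section{Introduction}

In graph signal processing and distributed estimation, the graph often has to be learned from data \cite{dong,kalofolias}. One asks for a graph on which the signals are smooth, which has few edges and which is connected. Sundin, Venkitaraman, Jansson and Chatterjee \cite{sundin} expressed the last requirement as a convex constraint and obtained sparse graphs in experiments. The Fiedler value is used for the same purpose in recent methods \cite{oveisgharan}. Neither work bounds the number of edges of an optimal graph.

Without the connectedness constraint, such a bound is available. Daitch, Kelner and Spielman \cite{dks} showed that their fitting problem for $M$ signals on $N$ nodes has a solution with at most $(M+1)N$ edges, since that many linear equations fix the objective and the degrees. With the constraint, the same argument has to fix the whole Laplacian and gives only the trivial bound. Spectral sparsification \cite{bss} gives a feasible graph with $O(N/\delta^2)$ edges whose objective is within a factor $1+\delta$ of the optimum, but says nothing for $\delta=0$. Here we find the number of edges required for exact optimality.

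\subsection{Preliminaries and notations}

A graph on the nodes $[N]$ has a symmetric adjacency matrix $A\ge0$ and Laplacian $L=\diag(A\one)-A$. Its edges are the pairs $i<j$ with $A_{ij}>0$. We write $J=\one\one^\top$ and $K=I-J/N$, and $\one_B$ for the indicator of a set $B$. The Fiedler value is the second smallest eigenvalue of $L$, and the Fiedler eigenspace is its eigenspace.

The norm $\|\cdot\|$ is the Euclidean or operator norm. For $T=\diag(\tau_i)\succ0$ we put
\begin{gather*}
\|f\|_T^2=f^\top Tf,\qquad \|\Delta\|_T=\|T^{-1/2}\Delta T^{-1/2}\|,\\
\kappa(T)=\frac1N\sum_i\frac1{\tau_i},
\end{gather*}
and $d_T(f,\cU)$ is the distance in $\|\cdot\|_T$ from a vector $f$ to a subspace $\cU$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

\subsection{Problem statement}

Let $1\le M<N$, and let the rows of $X=[x_1,\dots,x_N]\in\R^{M\times N}$ be the signals. For $0<\epsilon\le1$ we minimize the smoothness objective under the constraint of \cite{sundin}:
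\begin{equation}\label{eq:problem}
\min_{A=A^\top\ge0}\ \tr(XLX^\top)\quad\text{subject to}\quad L+\tfrac1NJ\succeq\epsilon I .
\end{equation}
Degree normalization is treated in Section~\ref{sec:spg}. Let $s(X)$ be the least number of edges of a minimizer of \eqref{eq:problem}, and set
\[
S(N,M)=\max_{X\in\R^{M\times N}}s(X),\qquad \beta=2+\frac{M}{\log N}.
\]
The complete graph with equal weights is always a minimizer, so it is the sparsity that makes a solution depend on the data. When the $x_i$ are distinct, $s(X)$ is the number of edges obtained by adding a sufficiently small $\ell_0$ penalty to \eqref{eq:problem}.

We prove the following; see also Table~\ref{tab:regimes}.
\begin{enumerate}
\item For $N\ge M^3$,
\begin{equation}\label{eq:main}
S(N,M)\asymp MN\,\frac{\beta}{\log\beta}.
\end{equation}
The upper bound holds for all $N>M$ (Propositions~\ref{prop:upper} and~\ref{prop:lower}).
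\item For $M=o(\log N/\log\log N)$ we have $S(N,M)=(M+1+o(1))N$ (Propositions~\ref{prop:few} and~\ref{prop:count}).
\item For $\epsilon\le1/2$, \eqref{eq:main} remains true under the normalization $A\one=\one$. It fails, already for $M=3$, if self-edges are also forbidden (Propositions~\ref{prop:consensus} and~\ref{prop:dense}).
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
\textbf{Number of signals} & $S(N,M)$\\
\hline
$M=o(\log N/\log\log N)$ & $(M+1+o(1))N$\\
$M=O(\log N)$ & $\Theta(MN)$\\
$2\log N\le M\le N^{1/3}$ & $\Theta\big(\frac{M^2N}{\log N\,\log(M/\log N)}\big)$\\
$M=\lfloor N^a\rfloor$, fixed $0<a\le1/3$ & $\Theta(M^2N/\log^2M)$\\
\hline
\end{tabular}
\caption{Edges of the sparsest optimal graph for worst-case data.}
\label{tab:regimes}
\end{table}

The closest earlier results concern graphs with prescribed eigenvectors. Babecki and Shiroma \cite{shiroma} realize arbitrary eigenspaces, with no bound on the number of edges. Lin and Shirazi \cite{lin} characterize the Fiedler vectors of trees and cycles. Babecki, Steinerberger and Thomas \cite{bst} describe the convex set of subgraphs that keep the lowest eigenpairs of a graph, and prove that a weighted complete graph can lose at least one edge. Their heuristic dimension count for generic graphs suggests that about $MN$ edges remain when $M$ nonconstant eigenvectors are kept. By \eqref{eq:main}, for $N\ge M^3$ this order is correct for worst-case data if and only if $M=O(\log N)$.

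\section{Constructing sparse optimal graphs}

Let $\cY\subset\R^N$ be spanned by $\one$ and the rows of $X$, and let $k=\dim\cY\le M+1$. We call a Laplacian $L$ \emph{exact} if $Q=L-K$ satisfies
\begin{equation}\label{eq:exact}
Q\succeq0,\qquad Q\cY=0 .
\end{equation}

\begin{lemma}[Optimal graphs]\label{lem:opt}
The minimizers of \eqref{eq:problem} are the graphs with Laplacian $\epsilon L$, where $L$ is exact.
\end{lemma}
\begin{proof}
The Laplacian $\epsilon(K+Q)$ is feasible if and only if $Q\succeq0$. Its objective exceeds that of the feasible Laplacian $\epsilon K$ by $\epsilon\tr(XQX^\top)\ge0$, which vanishes if and only if $QX^\top=0$. Finally, $Q\one=0$ always holds.
\end{proof}

This is a special case of the duality in \cite{sun,goering}. It shows that $s(X)$ depends only on $\cY$. The difficulty is that $L=K$ has $Q=0$, so it leaves no room for rounding errors. We first construct dense exact graphs for which $Q$ is large outside a subspace of small dimension. We then remove edges in such a way that $Q$ absorbs the error.

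\subsection{Any number of signals}

We use Pr\'ekopa's theorem \cite{prekopa}: marginals of log-concave functions are log-concave. In particular, convolutions and tail functions of log-concave densities are log-concave.

\begin{lemma}[Exact graphs with slack]\label{lem:slack}
Let $R\ge e^4$ and $\Gamma=\diag(\gamma_i)\succ0$. There are a diagonal matrix $0\prec T\preceq\Gamma$ and a matrix $\Sigma\succeq0$ such that $Q=T-\Sigma$ satisfies \eqref{eq:exact}, all entries of $\Sigma+J/N$ are positive, $\Sigma_{ii}\le R/N$ for all $i$, and
\begin{equation}\label{eq:kappa}
\kappa(T)\le2\kappa(\Gamma)+\frac{2k}{\log R}.
\end{equation}
\end{lemma}
\begin{proof}
Put $g_i=N\gamma_i$ and
\[
\xi_i(s)=R\min\{1,e^{g_is}\},\qquad \phi_i(s)=\int_0^s(\xi_i(u)-1)\,du .
\]
Each $\phi_i$ is convex, and $\phi_i(s)\ge|s|-R/g_i$. For $b\in\R^N$ let
\[
\Phi(b)=-\log\int_{\cY}\exp\Big(-\sum_i\phi_i(y_i+b_i)\Big)\,dy .
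\]
By Pr\'ekopa's theorem $\Phi$ is convex. It is invariant under translation by $\cY$ and tends to infinity with the distance from $b$ to $\cY$. Hence it has a minimizer $b$.

Let $y$ be random with density on $\cY$ proportional to the integrand at this $b$. Put $s=y+b$, and abbreviate $\xi_i=\xi_i(s_i)$ and $\xi_i'=\xi_i'(s_i)$. Since $\one\in\cY$, each $s_i$ has a density, which is log-concave. The functions $\xi_i(\cdot)$ are bounded, Lipschitz and smooth away from $0$, so we may differentiate twice under the integral. This gives
\[
0=\nabla\Phi(b)=\E\xi-\one,\quad \nabla^2\Phi(b)=\diag(\E\xi_i')-\Cov(\xi).
\]
Define $\tau_i=\E\xi_i'/N$ and $\Sigma=\Cov(\xi)/N$. Then $Q=\nabla^2\Phi(b)/N$ satisfies \eqref{eq:exact}, by convexity and invariance. The matrix $\Sigma+J/N=\E\xi\xi^\top/N$ has positive entries, and $\E\xi_i^2\le R\,\E\xi_i=R$. From $\xi_i'\le g_i\xi_i$ we get $\tau_i\le\gamma_i$. Since $\E\xi_i<R$, we have $\Pr(s_i<0)>0$ and so $\tau_i>0$.

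It remains to prove \eqref{eq:kappa}. Let $c_i=\Cov(s_i,\xi_i)$, which is nonnegative as $\xi_i(\cdot)$ is nondecreasing. Integration by parts on $\cY$ gives
\begin{equation}\label{eq:sumc}
\sum_ic_i=\E\sum_iy_i\,\phi_i'(y_i+b_i)=k .
\end{equation}
Fix $i$, put $\nu=N\tau_i$, and suppose that $\nu\le g_i/2$. Let $\zeta$ be an independent exponential variable of rate $g_i$. The tail function
\[
G(x)=\Pr(s_i+\zeta>x)=\E\,\xi_i(s_i-x)/R
\]
is log-concave, with $G(0)=1/R$ and $G'(0)=-\nu/R$. Therefore $G(x)\le e^{-\nu x}/R$ for all real $x$. As $G(s_i+\zeta)$ is uniform on $(0,1)$, its logarithm has mean $-1$. It follows that
\[
-\E s_i\ge-\E(s_i+\zeta)\ge(\log R-1)/\nu .
\]
Let $\mathcal B$ be the event $s_i+\zeta>0$. For $u\ge0$, lack of memory gives
\[
\Pr(\zeta>u\mid\mathcal B)=Re^{-g_iu}G(-u)\le e^{-(g_i-\nu)u}\le e^{-\nu u}.
\]
Hence $\E[s_i\xi_i]=\E[s_i\mid\mathcal B]\ge-\E[\zeta\mid\mathcal B]\ge-1/\nu$. Adding the two estimates yields $c_i\ge(\log R-2)/\nu\ge\log R/(2\nu)$. Whether or not $\nu\le g_i/2$, we thus have
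\[
\frac1{\tau_i}\le\frac2{\gamma_i}+\frac{2Nc_i}{\log R}.
\]
Averaging over $i$ and using \eqref{eq:sumc} proves \eqref{eq:kappa}.
\end{proof}

The idea of using log-concavity to make linear functions the lowest eigenfunctions comes from the theory of moment measures \cite{klartag,fathi,cui}. Izmestiev \cite{izmestiev} similarly obtains matrices with a prescribed null space as Hessians of the volume of a polytope. Lemma~\ref{lem:slack} adds a quantitative trade-off between the sizes of $T$ and $\Sigma$.

For the rounding we use the matrix partial coloring theorem \cite{rr,jrt} in the form of \cite[Theorem~1.1]{lwz}. Let $E_1,\dots,E_m\succeq0$ be $N\times N$ matrices with $\sum_eE_e\preceq I$. Then every subspace of $\R^m$ of dimension at least $4m/5$ contains an $x\in[-1,1]^m$ with $\Omega(m)$ coordinates equal to $\pm1$ and $\|\sum_ex_eE_e\|\le16\sqrt{N/m}$. The iteration below follows those papers.

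\begin{lemma}[Rounding under linear equations]\label{lem:round}
Let $W$ be symmetric with positive entries, let $T\succ0$ be diagonal and let $W\preceq\Lambda T$. Fix $\eta>0$ and $p$ homogeneous linear equations on symmetric matrices. The equations have a solution $\Delta$ with zero diagonal and $\|\Delta\|_T\le\eta$, such that $W-\Delta\ge0$ has $O(p+N+N\Lambda^2/\eta^2)$ nonzero entries.
\end{lemma}
\begin{proof}
Let $B=T^{-1/2}WT^{-1/2}$ have Perron vector $\rho>0$, so that $B\rho\le\Lambda\rho$. For a pair $e=\{i,j\}$ put
\[
E_e=B_{ij}\rho_i\rho_j\Big(\frac{\mathbf e_i}{\rho_i}+\frac{\mathbf e_j}{\rho_j}\Big)\Big(\frac{\mathbf e_i}{\rho_i}+\frac{\mathbf e_j}{\rho_j}\Big)^{\!\top}.
\]
The sum of the $E_e$ agrees with $B$ off the diagonal, and its diagonal entries are at most $\Lambda$. We reweight the $E_e$ and keep this diagonal fixed. Each $E_e$ is dominated by twice its diagonal part, so $\sum_eE_e\preceq2\Lambda I$ throughout.

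Let $m_0=C(p+N+N\Lambda^2/\eta^2)$, with $C$ a large constant, and suppose that $m>m_0$ of the $E_e$ are nonzero. Apply partial coloring to the $E_e/(2\Lambda)$, requiring that $T^{1/2}(\sum_ex_eE_e)T^{1/2}$ has zero diagonal and solves the $p$ equations. After a possible change of sign, $\Omega(m)$ coordinates of $x$ equal $-1$. Replacing $E_e$ by $(1+x_e)E_e$ removes a constant fraction of the pairs and changes the sum by at most $32\Lambda\sqrt{N/m}$ in norm. Repeat until $m\le m_0$. The errors are bounded by a geometric series with sum $O(\Lambda\sqrt{N/m_0})\le\eta$. Take $-T^{-1/2}\Delta T^{-1/2}$ to be the total change.
\end{proof}

The next lemma lets us protect a small subspace with $N$ equations per dimension, and a much larger one more cheaply.

\begin{lemma}[Two subspaces]\label{lem:two}
Let $\Delta$ be symmetric, with $\Delta\cU_0=0$ and $v^\top\Delta v=0$ for all $v\in\cU_1$. Then for all $f$,
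\[
|f^\top\Delta f|\le2\|\Delta\|_T\,d_T(f,\cU_0)\,d_T(f,\cU_1).
\]
\end{lemma}
\begin{proof}
Subtract from $f$ its $T$-orthogonal projection on $\cU_0$ to obtain $f'$. Let $v$ be the $T$-orthogonal projection of $f'$ on $\cU_0+\cU_1$. Then $v^\top\Delta v=0$, so $f^\top\Delta f=(f'-v)^\top\Delta(f'+v)$. Moreover $\|f'-v\|_T\le d_T(f,\cU_1)$ and $\|f'+v\|_T\le2d_T(f,\cU_0)$.
\end{proof}

\begin{proposition}[Sparse optimal graphs]\label{prop:upper}
For every $X\in\R^{M\times N}$ there is an exact Laplacian $L$ with $O(MN\beta/\log\beta)$ edges. It can be chosen so that $\mathrm{null}(L-K)=\cY$, $L\preceq3I$ and $L_{ii}\le2$ for all $i$.
\end{proposition}
\begin{proof}
Define
\begin{gather*}
\log R_0=4+\tfrac12\log\beta,\quad \log R_1=4+\tfrac12\min\{M,\log N\},\\
\theta=1+\log R_1/\log R_0 .
\end{gather*}
Since $\log\beta\lesssim\min\{M,\log N\}\asymp M/\beta$, we have
\[
\log R_0\asymp\log\beta,\quad \log R_1\asymp\frac M\beta,\quad \theta\asymp\frac{M}{\beta\log\beta},
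\]
and $R_0,R_1\lesssim\sqrt N$. Apply Lemma~\ref{lem:slack} with $(R,\Gamma)=(R_0,I/\theta)$ to get $T_0,\Sigma_0,Q_0$, and then with $(R_1,\theta T_0)$ to get $T_1,\Sigma_1,Q_1$. Let $T,\Sigma,Q$ be the averages of the two triples. Then $T\preceq\theta T_0\preceq I$, and \eqref{eq:kappa} gives
\begin{align*}
\kappa(T_0)&\le2\theta+2k/\log R_0\lesssim M/\log\beta,\\
\kappa(T)&\le2\kappa(T_1)\le4\kappa(T_0)/\theta+4k/\log R_1\lesssim\beta .
\end{align*}

Let $\cU_0$ be spanned by the eigenvectors of $T_0^{-1}\Sigma_0$ with eigenvalue above $1/2$, and define $\cU_1$ in the same way from $T^{-1}\Sigma$. We have $\cY\subset\cU_0$, since $Q_0\cY=0$. All eigenvalues are nonnegative, so taking traces yields
\begin{align*}
\dim\cU_0&\le2R_0\kappa(T_0)\lesssim M\sqrt\beta/\log\beta,\\
\dim\cU_1&\le(R_0+R_1)\kappa(T)\lesssim\beta\sqrt N .
\end{align*}
Expanding $f$ in the two eigenbases gives
\begin{equation}\label{eq:twoslack}
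\begin{aligned}
f^\top Qf&\ge\tfrac12f^\top Q_0f\ge\tfrac14d_{T_0}(f,\cU_0)^2\ge\tfrac1{4\theta}d_T(f,\cU_0)^2,\\
f^\top Qf&\ge\tfrac12d_T(f,\cU_1)^2 .
\end{aligned}
\end{equation}

Let $\Pi$ be the orthogonal projection on $\cY^\perp$. Choose $0<\delta\le1/4$ so small that $W=\Sigma+J/N-\delta\Pi$ has positive entries. We have $\Sigma\preceq T$ and, by Cauchy--Schwarz, $J/N\preceq\kappa(T)T$. Thus $W\preceq(1+\kappa(T))T$. Apply Lemma~\ref{lem:round} with $\eta=1/(8\sqrt\theta)$ and the equations
\[
\Delta\cU_0=0,\qquad v^\top\Delta v=0\ \text{ for } v\in\cU_1 .
\]
There are at most $N\dim\cU_0+(\dim\cU_1)^2$ of them. The matrix
\[
L=I+T-(W-\Delta)=K+Q+\delta\Pi+\Delta
\]
has nonpositive off-diagonal entries and zero row sums, so it is a Laplacian. Up to a constant, its number of edges is at most
\[
\frac{MN\sqrt\beta}{\log\beta}+N\beta^2+N\beta^2\theta\ \lesssim\ \frac{MN\beta}{\log\beta}.
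\]
Lemma~\ref{lem:two} and \eqref{eq:twoslack} give
\[
|f^\top\Delta f|\le2\eta\sqrt{8\theta}\,f^\top Qf\le\tfrac34f^\top Qf .
\]
Hence $\delta\Pi\preceq L-K\preceq\frac74Q+\delta\Pi\preceq2I$. This shows that $L$ is exact, $\mathrm{null}(L-K)=\cY$ and $L\preceq3I$. Finally, $L_{ii}\le1+\tau_i\le2$.
\end{proof}

In particular, every $M$-dimensional subspace of $\one^\perp$ is the entire Fiedler eigenspace of a graph with $O(MN\beta/\log\beta)$ edges.

\subsection{Few signals}

When $M$ is small, most nodes have many others with nearly the same data. We use this to obtain the leading constant.

\begin{proposition}[Few signals]\label{prop:few}
If $N\to\infty$ and $M=o(\log N/\log\log N)$, then
\[
S(N,M)\le(M+1)N+O(N/\log N).
\]
\end{proposition}
\begin{proof}
By Lewis' theorem for subspaces of $\ell_1$ \cite{lewis}, $\cY$ is the range of a matrix $Y\in\R^{N\times k}$ with rows $y_i=\ell_iz_i$, where $\ell_i>0$, $\|z_i\|=1$ and $\sum_i\ell_iz_iz_i^\top=I$. Let $Z$ have rows $z_i$, so that $Z^\top Y=I$. We have $\sum_i\ell_i=k$ and $\ell_i\le1$. The matrix $P=YZ^\top$ is a projection on $\cY$, and $P\one=\one$ gives $\ell_i\ge1/N$. Put $\tau_i=1/(N\ell_i)\le1$. Then $TP=ZZ^\top/N$ is symmetric, so $P$ is $T$-orthogonal and
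\[
(I-P)^\top T(I-P)=T-ZZ^\top/N .
\]

\emph{A local graph.} Let $g=\lceil\log N\rceil$, $t=144k^4g^4$ and $h=1/(72kgt)$. Partition the nodes into cells such that $\ell_j\le2\ell_i$ and $\|y_i-y_j\|\le h\ell_i$ whenever $i,j$ share a cell. Taking a net in each dyadic range of the $\ell_i$, this needs only
\[
r\lesssim(9/h)^k\log N=N^{o(1)}
\]
cells. Let $\cU$ be the space of vectors that are constant on cells.

Divide a cell of $n$ nodes into $n'=\lceil n/g\rceil$ stars, each with at most $g$ nodes and with edge weights $2$. Join their centers by a graph with $O(n')$ edges whose Laplacian lies between $2gK'$ and $4gK'$, where $K'$ is the $n'\times n'$ version of $K$. Such a graph exists by \cite{bss}. If $\bar f$ is the mean of $f$ over the centers and $c(i)$ is the center for $i$, then
\[
\sum_i(f_i-\bar f)^2\le2\sum_i(f_i-f_{c(i)})^2+2g\sum_c(f_c-\bar f)^2 ,
\]
and the right side is at most the quadratic form of the cell's graph. Multiply this graph by the largest $\tau_i$ in the cell. The union over all cells has at most $N+O(N/g+r)$ edges, and its Laplacian $H$ satisfies
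\[
f^\top Hf\ge d_T(f,\cU)^2,\qquad H_{ii}\le12g\tau_i .
\]
Row $i$ of $HY$ has norm at most $H_{ii}h\ell_i\le12gh/N$. So the entries of $HP$ are at most $12gh/N$ in absolute value, and those of $P^\top HP$ are at most $k$ times this.

\emph{A dense exact graph.} The matrix
\[
Q=(I-P)^\top(\tfrac12T+tH)(I-P)
\]
satisfies \eqref{eq:exact}. The off-diagonal entries of $Q-tH$ are at most $1/(2N)+36kght/N=1/N$ in absolute value. Therefore $K+Q=tH+F$, where $F$ is the Laplacian of weights $0\le w_{ij}\le2/N$. Also
\begin{equation}\label{eq:fewslack}
f^\top Qf\ge\tfrac12d_T(f,\cY)^2+t\,d_T(f,\cY+\cU)^2 .
\end{equation}

\emph{Removing edges of $F$.} Put $\rho_i(w)=\sum_jw_{ij}/\tau_j\le2k$. Consider the weights $w'\ge0$, with Laplacian $F'$, such that
\begin{enumerate}
\item[(a)] $(F'-F)\cY=0$;
\item[(b)] the total weight between any two distinct cells is unchanged;
\item[(c)] $F'_{ii}=F_{ii}$ whenever $1/\tau_i>kg$;
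\item[(d)] $\sum_i\rho_i(w')=\sum_i\rho_i(w)$, and $\rho_i(w')\le2kg$ for all $i$.
\end{enumerate}
They form a polytope containing $w$. Condition (a) gives at most $MN$ equations, (b) at most $r^2$, and (c) at most $N/g$, because $\sum_i1/\tau_i=kN$. At any point, at most $N/g$ of the inequalities in (d) are tight. Hence a vertex $w'$ has at most $MN+r^2+2N/g+1$ nonzero weights.

Let $\Delta=F'-F$. The off-diagonal part of $\Delta$ has $T$-norm at most $\max_i(\rho_i(w')+\rho_i(w))\le4kg$, by the Schur test with the vector $(\tau_i^{-1/2})_i$. Since $\tau_j\le1$, both $F_{ii}$ and $F'_{ii}$ lie in $[0,2kg]$, and (c) gives $|\Delta_{ii}|/\tau_i\le2k^2g^2$. So $\|\Delta\|_T\le6k^2g^2=\sqrt t/2$. By (a) and (b), Lemma~\ref{lem:two} applies to $\cY$ and $\cY+\cU$. Together with \eqref{eq:fewslack} it gives $Q+\Delta\succeq0$. Thus $tH+F'$ is exact, and it has at most $(M+1)N+O(N/g+r^2)$ edges.
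\end{proof}

For few signals, the count of \cite{dks} therefore survives the connectedness constraint up to $o(N)$ edges.

\section{Data that require many edges}

We now show that both constructions are optimal. If $L=K+Q$ is exact and has adjacency matrix $A$, then
\begin{equation}\label{eq:entries}
Q_{ij}=1/N-A_{ij}\le1/N\qquad(i\ne j).
\end{equation}

\begin{proposition}[Counting bounds]\label{prop:count}
For Lebesgue-almost every $X$ we have $s(X)\ge MN/2$. If $N\ge(M+1)^2$, then
\[
S(N,M)\ge(M+1)N-(M+1)^3 .
\]
\end{proposition}
\begin{proof}
Exactness gives $\sum_jA_{ij}(x_i-x_j)=x_i-\bar x$, where $\bar x$ is the mean of the $x_i$. If some node has fewer than $M$ neighbors, then $\bar x$ lies in the affine hull of $M$ of the points. As $N>M$, this happens only on a null set.

For the second claim, let $k=M+1$. Partition the nodes into $k$ classes whose sizes $n_a$ are distinct and differ by at most $k$, and let $\cY$ be spanned by the class indicators. In an exact graph, every node outside class $a$ has total weight $n_a/N$ to that class.

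Consider the bipartite graph between classes $a$ and $b$. A component with $p$ nodes in $a$ and $q$ nodes in $b$ satisfies $pn_b=qn_a$. So there are at most $\gcd(n_a,n_b)\le k$ components, and at least $n_a+n_b-k$ edges. Summing over pairs gives at least $(k-1)N-k^3/2$ edges between classes.

Each class also induces a connected graph. Otherwise there is an $f\ne0$ with zero sum, supported on a class $a$ and constant on its components. Then $f^\top Lf=(1-n_a/N)\|f\|^2$, contrary to $L\succeq K$. This gives $N-k$ further edges.
\end{proof}

For many signals there is a second obstruction. Spherical codes placed on disjoint groups of nodes force $Q$ to be small, both on single nodes and on large blocks. We then test $Q$ on a block and its neighborhood, in the manner of the Alon--Boppana type bound in \cite{bss}. The ratio $M/\log N$ was suggested by a related lower bound for approximating convex bodies by polytopes \cite{huang}.

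\begin{proposition}[Many signals]\label{prop:lower}
If $N\ge M^3$, then $S(N,M)\gtrsim MN\beta/\log\beta$.
\end{proposition}
\begin{proof}
Put $p_1=\lfloor M/(40\log N)\rfloor$. If $p_1<6$, then $\beta$ is bounded and Proposition~\ref{prop:count} suffices. Assume $p_1\ge6$.

For $m\ge2$ there are $m$ unit vectors in dimension $\lceil16\log m\rceil$ with pairwise inner products at most $1/2$. This follows from Hoeffding's inequality for random sign vectors. Subtracting the all-ones matrix from twice their Gram matrix gives a matrix $G$ of rank at most $20\log m$, with unit diagonal and all other entries in $[-3,0]$.

Let $B_1,\dots,B_m$ be disjoint blocks of $n$ nodes each. With at most $20\log m$ signals we can place all the vectors $\sum_bG_{ab}\one_{B_b}$ in $\cY$. Then $Q\cY=0$ and \eqref{eq:entries} imply
\begin{equation}\label{eq:code}
\one_{B_a}^\top Q\one_{B_a}=\sum_{b\ne a}|G_{ab}|\,\one_{B_a}^\top Q\one_{B_b}\le\frac{3mn^2}{N}.
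\end{equation}

We use this at two scales, each taking at most $M/2$ signals. First, partition the nodes into $p_1$ groups of size between $2$ and $2N/p_1$, and apply \eqref{eq:code} to the single nodes of each group. This gives
\[
Q_{ii}\le t_1:=6/p_1\le1\qquad\text{for all } i .
\]
Second, let $m=p_1^2$, $p_0=\lfloor M/(40\log m)\rfloor\ge p_1$ and $r=p_0m\le M^3\le N$. Take $r$ disjoint blocks of $n=\lfloor N/r\rfloor$ nodes, and apply \eqref{eq:code} to $p_0$ groups of $m$ blocks. Every block $B$ then satisfies
\[
\one_B^\top Q\one_B\le t_0n,\qquad t_0:=3/p_0\le1 .
\]
Note that $n/N\le1/r\le t_0t_1^2$.

Fix a block $B$. Let $u_j=\sum_{i\in B}A_{ij}$ for $j\notin B$, and $u_j=0$ on $B$. Write $\|u\|^2=nx$ and $\sigma=\one^\top u$. Then
\[
\sigma=\one_B^\top L\one_B=n(1-n/N)+\one_B^\top Q\one_B\in[n/2,2n].
\]
As $u\ge0$, \eqref{eq:entries} gives
\begin{align*}
u^\top Qu&\le t_1\|u\|^2+\sigma^2/N\le n(t_1x+4/r),\\
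-u^\top Q\one_B&=\|u\|^2-\sigma n/N\ge n(x-2/r).
\end{align*}
The Cauchy--Schwarz inequality for $Q$ now yields
\[
\max\{x-2/r,0\}^2\le t_0(t_1x+4/r).
\]
For $x'=x/(t_0t_1)$ this implies $\max\{x'-2,0\}^2\le x'+4$, so $x'\le5$. The support of $u$ therefore has at least $\sigma^2/\|u\|^2\ge n/(20t_0t_1)$ nodes, and at least that many edges leave $B$. Summing over the blocks and using $rn\ge N/2$, the graph has at least
\[
\frac{N}{80t_0t_1}=\frac{Np_0p_1}{1440}
\]
edges. Finally, $p_1\asymp\beta$ and $p_0\asymp M/\log\beta$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} prove \eqref{eq:main}.

\section{Applications}

\subsection{The consensus problem}

The iteration $x(t+1)=Ax(t)$, with $A=A^\top\ge0$ and $A\one=\one$, converges to the mean at the rate $\mu(A)=\|A-J/N\|$ when this is below one \cite{boyd}. Our bounds give the number of links needed to prescribe both the rate and the slowest modes.

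\begin{proposition}[Consensus with prescribed modes]\label{prop:consensus}
Let $0<\epsilon\le1/2$, and let $\mathcal V\subset\one^\perp$ have dimension $M$. There is a consensus matrix $A$ with $O(MN\beta/\log\beta)$ links such that $\mu(A)=1-\epsilon$ and the eigenspace of $1-\epsilon$ is $\mathcal V$. For $N\ge M^3$, this order is necessary for some $\mathcal V$.
\end{proposition}
\begin{proof}
Take $L$ from Proposition~\ref{prop:upper} for $\cY=\mathcal V+\R\one$, and set $A=I-\epsilon L$. It is nonnegative because $L_{ii}\le2$. Its eigenvalues on $\one^\perp$ lie in $[1-3\epsilon,1-\epsilon]$, and $3\epsilon-1\le1-\epsilon$. Conversely, for any $A$ as in the statement, $(I-A)/\epsilon$ is exact. So Proposition~\ref{prop:lower} applies, after enlarging its subspace if needed.
\end{proof}

\subsection{Signal processing on graphs}\label{sec:spg}

The learning problem in \cite{sundin} adds two conditions to \eqref{eq:problem}, namely $A\one=\one$ and $A_{ii}=0$. For $\epsilon\le1/2$ the matrix $I-\epsilon L$ above satisfies the first and attains the minimum of \eqref{eq:problem}. Hence the first condition changes neither the optimal value nor the order \eqref{eq:main}. Imposing both can destroy sparsity.

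\begin{proposition}[Dense solutions without self-edges]\label{prop:dense}
Let $N=3n$ with $n\ge3$. For every sufficiently small $\epsilon>0$, depending on $n$, there is an $X\in\R^{3\times N}$ for which every minimizer of \eqref{eq:problem} under the additional conditions $A\one=\one$ and $A_{ii}=0$ has at least $\binom n2$ edges.
\end{proposition}
\begin{proof}
Group the nodes into triangles $a_g,b_g^+,b_g^-$, $g\in[n]$. For small $\delta\ge0$, let $A^\delta$ have weight $(1-\delta)/2$ on $a_gb_g^\pm$, weight $(1+\delta)/2$ on $b_g^+b_g^-$, and weight $\delta/(n-1)$ on $a_ga_h$. Its rows sum to one.

Let $u\in\R^n$ have zero sum, and consider the vector with values $\alpha u_g$ at $a_g$ and $u_g$ at $b_g^\pm$. The matrix $I-A^\delta$ acts on its coefficients $(\alpha,1)^\top$ as
\[
\begin{pmatrix}1+\delta/(n-1)&-(1-\delta)\\-(1-\delta)/2&(1-\delta)/2\end{pmatrix}.
\]
Let $\epsilon$ be the smaller eigenvalue and $(\alpha,1)^\top$ its eigenvector. Then $\epsilon>0$ for $\delta>0$, while $\epsilon\to0$ and $\alpha\to1$ as $\delta\to0$. By continuity, every small $\epsilon$ occurs. Since $I-A^0$ has $n$ zero eigenvalues and all others equal $3/2$, the Fiedler value of $A^\delta$ is $\epsilon$ for small $\delta$. So $A^\delta$ is feasible.

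Let $p_1,\dots,p_n$ form a regular polygon on the unit circle. Put $d_{gh}=\|p_g-p_h\|^2$ and fix $0<\rho<\min_{g\ne h}d_{gh}/5$. Let
\begin{gather*}
q_g=\big(p_g/\alpha,\ \rho(\mathbf e_g-\one/n)\big)\in\R^{n+2},\\
z^2=(1+\alpha^2)\rho^2-(1-\alpha)^2\|q_g\|^2 .
\end{gather*}
Here $z^2$ is independent of $g$ and positive for small $\delta$. Define the data $x_i$, vectors $v_i$ and numbers $c_i$ by
\[
\begin{array}{c|ccc}
i&x_i&v_i&c_i\\\hline
a_g&(p_g,0)&\alpha q_g&-\alpha^2\rho^2\\
b_g^\pm&((1+\rho)p_g,\pm z)&q_g&2z^2
\end{array}
\]
and put $D_{ij}=\|x_i-x_j\|^2-\|v_i-v_j\|^2-c_i-c_j$ for $i\ne j$. Substitution shows that $D_{ij}=0$ within a triangle and on the pairs $a_ga_h$. For $g\ne h$ and $\alpha=1$, its value on $a_gb_h^\pm$ is $\rho d_{gh}-2\rho^2$, and its values on $b_g^\pm b_h^\pm$ are at least $2\rho d_{gh}-10\rho^2$, for any choice of signs. So $D_{ij}>0$ on all remaining pairs when $\delta$ is small.

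The matrix $V=[v_1,\dots,v_N]$ has zero row sums. Every feasible $A$ thus satisfies
\begin{align*}
\tr(XLX^\top)&=\sum_ic_i+\tr(VLV^\top)+\sum_{i<j}A_{ij}D_{ij}\\
&\ge\sum_ic_i+\epsilon\tr(VV^\top),
\end{align*}
with equality for $A^\delta$. Hence any minimizer joins different triangles only through the nodes $a_g$, and satisfies $LV^\top=\epsilon V^\top$. The row space of $V$ contains the vector above with $u=\mathbf e_h-\mathbf e_{h'}$. Evaluating its eigenvalue equation at $a_g$, for $g\ne h,h'$, gives $A_{a_ga_h}=A_{a_ga_{h'}}$. By connectedness this common value is positive for each $g$. So the nodes $a_g$ form a complete graph.
\end{proof}

\section{Conclusion}

Exact optimality, connectedness and sparsity can be achieved together for every data set. For $N\ge M^3$, the worst-case number of edges is of order $MN$ as long as $M=O(\log N)$, and beyond this it grows almost quadratically in $M$. The result extends to doubly stochastic weights when self-edges are allowed, and fails when they are forbidden.

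Three questions remain open. For $N<M^3$ we have proved the upper bound in \eqref{eq:main} but not a matching lower bound. For typical data we have only placed $s(X)$ between $MN/2$ and the worst case. Finally, Lemma~\ref{lem:slack} is an existence statement, and we have not analyzed the cost of computing the graph.

\end{document}
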